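# Safe Learning of Stabilizable Model Classes via Finite Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning controller can stabilize model classes that no fixed robust controller can handle, but stability alone does not say how far the state travels during learning. We show that, for every compact class of Lipschitz dynamics, stabilizability implies a *uniform* state constraint at every smaller disturbance level, and that a finite-state filter enforces it. For scale-free classes, this gives a necessary and sufficient finite condition for stabilizability and an algorithm for the optimal safety margin. For the nonparametric benchmarks of Xie, Zhang and Guo, in every dimension and of every order, it follows that finite memory suffices below the critical Lipschitz constant and that stabilization is impossible at it. In the scalar case, we determine the minimax noise-free transient exactly.

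## I. INTRODUCTION

A learner that controls an unknown system is trained on data generated by its own mistakes. A prediction error may move the state into a region without samples, where the next error is larger. Safety requires learning to outpace this growth, and to do so within a region that is known in advance.

*Related work:* Regret bounds for safe learning typically assume that a safe or stabilizing controller is given [1], [2]. Safety filters restrict a learner to inputs after which a backup policy can recover [3], [4]. In particular, Curi et al. [4] certify state constraints through sub-level sets of a value function that is pessimistic over the plausible models, and filter inputs by a one-step look-ahead. We use both techniques. Their guarantees assume a backup policy that works for all currently plausible models, which need not exist for the classes studied here.

Xie and Guo [5] found the limit of learning without such a policy in the scalar case. The system $x_{t+1}=f(x_t)+u_t+w_t$ with unknown $L$-Lipschitz $f$ can be stabilized if and only if
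$$L<L_{\rm XG}:=\tfrac32+\sqrt2 .$$
Impossibility results for higher order appear in [6], [7]. Guo [8, Sec. 6] posed the problem of finding critical conditions for general high-dimensional or high-order systems. Recently, Yao [9] showed that six stored samples suffice in the scalar case, and Liu [10] gave a game-theoretic characterization for vector-valued systems. We have not seen the full text of [10], and claim no priority for describing the threshold by a game.

Our proofs also use two established ideas: including the accumulated information in the state of a minimax problem [11], and absorbing discretization errors into the disturbance [12].

*Our contributions:* We answer Guo's problem with a condition that is necessary, sufficient and witnessed by a finite object. The main step shows that bounds depending on the unknown plant can be replaced by a *single bound for the whole class*. To our knowledge, this principle and the following consequences are new.

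- The optimal safety margin is computable to any prescribed accuracy.
- A finite table and one stored number give a linear gain, without knowledge of the disturbance level and under small model misspecification.
- In every dimension and for every order, stabilization fails at the critical Lipschitz constant. For first-order systems, it fails even without noise.
- The scalar minimax transient has a closed form, and the scalar margin vanishes like $\exp(-(3.41\ldots+o(1))/\sqrt{L_{\rm XG}-L})$.

Section II states the problem. Section III derives the certificate, and Section IV applies it. Section V solves the scalar benchmark, and Section VI concludes.

## II. PROBLEM STATEMENT AND BACKGROUND

Consider the system
$$x_{t+1}=F(x_t,u_t)+w_t, \tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and unknown $F$ in a known nonempty class $\mathcal M$. We write $z_t=(x_t,u_t)$. The maximum norm is $|\cdot|$, and the Euclidean norm is $\|\cdot\|$. A *policy* is any deterministic rule that maps $(x_0,\ldots,x_t)$ to $u_t$.

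**Assumption II.1.** Every $F\in\mathcal M$ is $\kappa$-Lipschitz for $|\cdot|$, the values $F(0)$ are uniformly bounded, and $\mathcal M$ is closed under pointwise limits.

By the Arzelà–Ascoli theorem, every sequence in $\mathcal M$ then has a subsequence converging pointwise to a member of $\mathcal M$. Examples include norm balls of a Gaussian kernel and ReLU networks of fixed architecture with parameters in a compact set.

**Definition II.1.** Let $c,R>0$, and consider all trajectories of (1) with $x_0=0$, $F\in\mathcal M$ and $\sup_t|w_t|\le c$. The class is *$c$-stabilizable* if some policy makes $\sup_t|z_t|$ finite on each of them. A policy is *$(c,R)$-safe* if $\sup_t|z_t|\le R$ on all of them.

We call $\mathcal M$ *scale-free* if $F\in\mathcal M$ implies $F(q\,\cdot)/q\in\mathcal M$ for all $q>0$. This forces $F(0)=0$. For such classes, stabilizability does not depend on $c$, and the existence of a safe policy depends only on $c/R$. Their *safety margin* is
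$$\mu=\sup\{c/R:\ \text{a $(c,R)$-safe policy exists}\}\in[0,1],$$
with $\sup\emptyset=0$. The two standard benchmarks are scale-free and satisfy Assumption II.1:

- $\mathcal V_d(L)$ consists of the maps $F(x,u)=f(x)+u$, where $f:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz for $\|\cdot\|$ and $f(0)=0$.
- $\mathcal A_p(L)$ consists of the maps $F(x,u)=(f(x)+u,x^1,\ldots,x^{p-1})$, where $f:\mathbb R^p\to\mathbb R$ is $L$-Lipschitz for the $\ell_1$ norm and $f(0)=0$.

**Remark II.1.** An unknown offset $f(0)$ is a disturbance of unknown size, which Theorem IV.1 covers. In [6], only the first coordinate of $\mathcal A_p(L)$ is disturbed. This does not affect stabilizability: if all coordinates are disturbed by at most $c$, the first one follows the model of [6] with disturbance at most $(1+Lp^2)c$.

We use two classical facts. A Lipschitz map defined on a subset extends to the whole space with the same constant if it is real-valued [13] or acts between Euclidean spaces [14]. First-order statements about the ordered field $\mathbb R$ with rational coefficients are decidable, and the subsets of $\mathbb R$ they define are finite unions of intervals with algebraic or infinite endpoints [15].

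We address two sub-problems.

*a) From stability to safety:* Does a stabilizable class admit a safe policy, and can this be certified finitely?

*b) Limits of learning:* What happens at the critical Lipschitz constant, and what memory and transients are needed below it?

## III. EXPRESSING STABILIZABILITY THROUGH A VALUE FUNCTION

We first replace (1) by a game on a lattice, whose positions contain the data collected so far. We then show that finiteness of its value captures stabilizability.

### A. A Pessimistic Value on Data Sets

Fix an integer tolerance $\ell\ge1$. A *record* is a pair $(z,y)\in\mathbb Z^{n+m}\times\mathbb Z^n$. A finite set $D$ of records is *plausible* if some $F\in\mathcal M$ satisfies $|y-F(z)|\le\ell$ for all $(z,y)\in D$.

A *position* is a pair $P=(D,x)$ with $D$ plausible and $x\in\mathbb Z^n$. The initial position is $P_0=(\emptyset,0)$. At $P$, the learner chooses $u\in\mathbb Z^m$, and an adversary chooses a position of the form
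$$P'=\big(D\cup\{((x,u),y)\},\,y\big).$$
The set $S(P,u)$ of these successors is finite. It is nonempty, since we can round $F(x,u)$ for a model $F$ that fits $D$.

Let $V_\ell(P)$ be the infimum, over learner strategies, of the supremum of $|z_t|$ over all times and all plays starting at $P$. It lies in $\{0,1,\ldots,\infty\}$, so the infimum is attained. Splitting off the first round gives
$$V_\ell(P)=\min_uQ_\ell(P,u),\qquad Q_\ell(P,u)=\max\Big\{|(x,u)|,\ \max_{P'\in S(P,u)}V_\ell(P')\Big\}. \tag{2}$$
Set $b=\lceil\kappa\rceil+1$. The game and the system simulate each other up to this constant.

**Lemma III.1.**

1. If $\ell>b$ and $V_\ell(P_0)\le N$, then there is an $(\ell-b,N+1)$-safe policy with finitely many memory states.
2. Given any policy, let the learner feed it the lattice states and round its outputs to $\mathbb Z^m$. Every resulting play from $P_0$ has the states of a trajectory of that policy, for some $F\in\mathcal M$ and some disturbance with $|w_t|\le\ell+b$.

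*Proof:* For 1), round each observed state to the lattice, maintain the corresponding position $P$, and apply an input with $Q_\ell(P,u)\le N$. The true model fits each record with error at most $(\ell-b)+(1+\kappa)/2\le\ell$. Hence the next position belongs to $S(P,u)$ and has value at most $N$. By (2), the rule can be continued forever, and $|z_t|\le N+1$. All stored entries are integers bounded by $N$, so only finitely many positions occur.

For 2), each finite part of the play is fitted by some member of $\mathcal M$. A subsequential limit $F\in\mathcal M$ fits all records. Undoing the rounding of the inputs changes the values of $F$ by at most $\kappa/2\le b$. ∎

### B. Uniform Bounds from Pointwise Bounds

A strategy whose plays are all bounded need not have a uniform bound. The next lemma shows that some other strategy does.

**Lemma III.2.** If the learner has a strategy for which every play from $P_0$ is bounded, then $V_\ell(P_0)<\infty$.

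*Proof:* Call a position *bad* if its value is infinite. Suppose that $P_0$ is bad, and fix any strategy. Let $\mathcal T$ be the tree of its finite plays that visit only bad positions. By (2) and finiteness of $S(P,u)$, every node of $\mathcal T$ has a child.

We claim that, for every node $h$ and every $R$, some node in the subtree of $\mathcal T$ rooted at $h$ has a state–input pair of norm greater than $R$.

Suppose not, and let $T$ be the set of positions occurring at the nodes of this subtree. Every record added after $h$ has integer entries bounded by $R$, so $T$ is finite. For each $P\in T$, select one node of the subtree with position $P$, and let $u(P)$ be the strategy's input there. Every bad member of $S(P,u(P))$ belongs to $T$.

Now play $u(P)$ while the position is in $T$, and play optimally after leaving $T$. Before the exit, $|z_t|\le R$. The possible exit positions belong to the finite set $\bigcup_{P\in T}S(P,u(P))$, and each has finite value. This bounds all plays from $T$ uniformly, contradicting that its members are bad.

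Applying the claim successively with $R=1,2,\ldots$ produces an unbounded play of the fixed strategy. ∎

**Theorem III.1.** Let $\mathcal M$ satisfy Assumption II.1.

1. If $\mathcal M$ is $c$-stabilizable and $0<c'<c$, then a finite-state policy is $(c',R)$-safe for some $R<\infty$.
2. If $\mathcal M$ is scale-free, then
$$\mathcal M\text{ is stabilizable}\iff V_{b+1}(P_0)<\infty\iff\mu>0 .$$

*Proof:* For 1), multiply states, inputs and disturbances by a common factor. This preserves Assumption II.1 and $\kappa$. For a large factor, there is an integer $\ell$ with $c'+b\le\ell\le c-b$ in the new units. By Lemma III.1(2), the stabilizing policy gives a strategy whose plays are all bounded. Lemma III.2 and Lemma III.1(1) yield the safe policy.

For 2), a stabilizable scale-free class is $(2b+1)$-stabilizable, so the same argument gives $N:=V_{b+1}(P_0)<\infty$. This implies $\mu\ge1/(N+1)$ by Lemma III.1(1). Finally, a safe policy stabilizes. ∎

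The certificate is therefore a finite set of positions containing $P_0$, with one input for each, that is closed under taking successors. The same construction computes the best possible margin.

**Proposition III.1.** Let $\mathcal M$ be scale-free, and let $N\ge1$ be an integer. Let $\ell_N$ be the largest $\ell\ge1$ with $V_\ell(P_0)\le N$, or $0$ if there is none. Then
$$|\mu-\ell_N/N|\le(b+1)/N .$$
For fixed $n,m,\kappa$, computing $\ell_N$ takes $\exp(O(N^{2n+m}))$ plausibility tests. In particular, the margins of $\mathcal V_d(L)$ and $\mathcal A_p(L)$ are computable for rational $L$.

*Proof:* The adversary can make the first successor state have norm at least $\ell$, so $\ell_N\le N$. Lemma III.1(1) gives $\ell_N\le b+\mu(N+1)\le\mu N+b+1$.

Conversely, if $\ell+b<\mu N$, then an $(\ell+b,N)$-safe policy exists. Rounding keeps its inputs within $[-N,N]^m$, so Lemma III.1(2) gives $V_\ell(P_0)\le N$. Thus $\ell_N\ge\mu N-b-1$.

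To test $V_\ell(P_0)\le N$, list the positions whose entries are bounded by $N$. Repeatedly delete any position at which every input with $|u|\le N$ has a successor outside the list. The test succeeds exactly when $P_0$ survives. There are $\exp(O(N^{2n+m}))$ positions.

For the benchmarks, the extension theorems reduce plausibility to the existence of finitely many values of $f$ satisfying the fitting constraints and the pairwise Lipschitz inequalities. This is decidable by [15]. ∎

## IV. FINITE-MEMORY FILTERS AND CRITICAL CONSTANTS

We now remove the knowledge of the disturbance level and the restriction $x_0=0$. The resulting robustness settles the critical case.

### A. Filtering at an Unknown Scale

Let $\mathcal M$ be scale-free and stabilizable, and set $N=V_{b+1}(P_0)$. The filter stores a position $P=(D,\hat x)$ and a scale $q$. Initially, $P=P_0$ and $q=3|x_0|$. At time $t$, it proceeds as follows.

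1. Choose $\hat u$ with $Q_{b+1}(P,\hat u)\le N$, and apply $u_t=q\hat u$.
2. Round $x_{t+1}/q$ to $y$. If adding $((\hat x,\hat u),y)$ keeps $D$ plausible, move to the corresponding successor.
3. Otherwise *reset*: set $P=P_0$ and replace $q$ by $\max\{q,3|x_{t+1}|\}$.

If $q=0$, the filter applies zero input and resets. The choice in step 1 is free. For example, it can be the admissible input nearest to the proposal of any learning algorithm.

**Theorem IV.1.** Set $\varepsilon=1/(2N+2)$ and $K=6(N+1)(\kappa(N+1)+1)$. For every $F\in\mathcal M$, every $x_0$ and every $c\ge0$, the condition
$$|w_t|\le c+\varepsilon\max_{s\le t}|z_s|\quad\text{for all }t \tag{3}$$
implies $\sup_t|z_t|\le K\max\{|x_0|,c\}$. The filter does not use $c$, and it stores only $q$ and one of finitely many positions.

*Proof:* By construction, $V_{b+1}(P)\le N$ at all times, and $\hat x$ is a rounding of $x_t/q$ whenever $q>0$. Hence $|z_t|\le(N+1)q$. Since $q$ never decreases, (3) gives $|w_t|\le c+q/2$.

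Suppose $q>2c$. Then $|w_s|/q\le1$ at every step since the last reset. The model $F(q\,\cdot)/q\in\mathcal M$ fits all records of these steps with error at most $1+(1+\kappa)/2\le b+1$, so no reset occurs.

A reset therefore requires $q\le2c$, in which case
$$|x_{t+1}|\le\kappa(N+1)q+c+q/2\le2c\,(\kappa(N+1)+1).$$
Thus $q\le\max\{3|x_0|,\,6c(\kappa(N+1)+1)\}$ throughout. ∎

The second term in (3) absorbs a small increase of the Lipschitz constant, with the following consequence.

**Corollary IV.1.** Each family $\mathcal V_d(\cdot)$ and $\mathcal A_p(\cdot)$ has a constant $L^\star\in(0,L_{\rm XG}]$ with these properties.

- If $L<L^\star$, one finite-memory filter handles every $L$-Lipschitz $f$, every initial state and every bounded disturbance. Its bound on $\sup_t|z_t|$ is linear in $|x_0|+|f(0)|+\sup_t|w_t|$.
- If $L\ge L^\star$, then for every policy and every $c>0$, some model in the class and some disturbance bounded by $c$ produce an unbounded trajectory.

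*Proof:* The stabilizable values of $L$ form an interval containing $0$. Let $L$ belong to it, and let $f$ be $(L+\eta)$-Lipschitz with $\eta=\varepsilon/n$. Then $g=\frac{L}{L+\eta}(f-f(0))$ is $L$-Lipschitz and vanishes at $0$. Moreover,
$$|f(x)-g(x)|\le|f(0)|+\eta n|x|=|f(0)|+\varepsilon|x| .$$
Theorem IV.1 applies with $f-g$ added to the disturbance. This gives the linear bound and shows that the interval has no largest element.

A policy for either family yields one for $\mathcal V_1(L)$: let $f$ depend on and act on the first coordinate only, and simulate the other coordinates. Theorem V.1 below shows that $\mathcal V_1(L_{\rm XG})$ has zero margin. Hence $L^\star\le L_{\rm XG}$ by Theorem III.1. ∎

**Remark IV.1.** The class in [5] is larger: it requires only that, for each $L'>L$, the Lipschitz inequality holds with slope $L'$ and some additive constant $c'$. Restricting such an $f$ to a maximal $r$-separated set and extending gives an $(L'+c'/r)$-Lipschitz map at bounded distance from $f$.  Taking $L'$ close to $L$ and $r$ large shows that the corollary holds for this class with the same $L^\star$, with that distance added to the disturbance bound.

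### B. A Noise-Free Finite-Horizon Criterion

For $\mathcal V_d(L)$, the certificate needs neither a lattice nor noise. In the *return game* $G(L,k)$, we set $x_0=v_0=0$, and the adversary chooses a unit vector $x_1$. In each round $t=1,\ldots,k$, the learner chooses $u_t$. The adversary then chooses $v_t$ subject to
$$\|v_t-v_s\|\le L\|x_t-x_s\|\qquad(0\le s<t), \tag{4}$$
and $x_{t+1}=v_t+u_t$. The learner wins if $\|x_{t+1}\|<1$ in some round.

**Theorem IV.2.** For $L>0$, the class $\mathcal V_d(L)$ is stabilizable if and only if the learner can win $G(L,k)$ for some $k$. Otherwise, for every policy and every initial state, there is an $L$-Lipschitz $f$, with $f(0)$ unrestricted, for which $\|x_t\|\to\infty$ without any disturbance.

*Proof:* For an integer $j\ge1$, let $A_t(j,0)$ consist of the histories $h=(x_1,v_1,\ldots,x_t)$ with $\|x_1\|=1$ and $\|x_s\|\ge1$ for $1\le s\le t$ that satisfy (4) with slope $L+1/j$. Let $A_t(j,k+1)$ consist of those $h\in A_t(j,0)$ such that every $u$ with $\|u\|\le j$ admits a reply $v$ with
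$$(h,v,v+u)\in A_{t+1}(j,k).$$
Replies satisfy $\|v\|\le(L+1)\|x_t\|$. By induction on $k$ and passage to convergent subsequences of replies, all these sets are closed. They decrease in both $j$ and $k$.

*Case 1: $A_1(j,j)\ne\emptyset$ for all $j$.* Put $A_t=\bigcap_jA_t(j,j)$. Compactness of the sphere gives $A_1\neq\emptyset$. For $h\in A_t$, any $u$ and all large $j$, choose a reply leading into $A_{t+1}(j,j-1)$. A limit point of these replies leads into $A_{t+1}$. The adversary therefore wins $G(L,k)$ for every $k$.

Every history in $A_t$ satisfies $\|x_t-x_s\|\ge1/L$ for $0\le s<t$, since otherwise $u=-v_s$ would force $\|x_{t+1}\|<1$. Hence $\|x_t\|\to\infty$ along these plays.

Now take a policy with initial state $\xi$ and first input $u_0$. Choose $x_1\in A_1$ and set $\nu=\xi+x_1-u_0$. Answer each later input $u_t$ by the reply to $u_t+\nu-\xi$. Define $f(\xi+x_t)=\nu+v_t$ for $t\ge0$, and extend $f$ by [14]. Then $\xi+x_t$ is the noise-free trajectory of the policy, and it diverges. Since every policy fails in this way, Theorem IV.1 shows that the class is not stabilizable.

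*Case 2: $A_1(j,j)=\emptyset$ for some $j$.* By backward induction, the learner wins $G(L+1/j,j)$ with inputs of norm at most $j$. In particular, it wins $G(L,j)$.

We construct a stabilizing policy for $\|w_t\|\le1/2$. The observations $v_t=x_{t+1}-u_t$, together with the sample $(0,0)$, satisfy (4) up to an additive $1$. Let $r_0=(L+1)j+1$.

At states of norm below $r_0$, apply zero input. The next state then has norm at most $Lr_0+1$. At a state of norm $r\ge r_0$, start a phase in which the winning strategy is played with all vectors scaled by $r$. End the phase when the norm drops below $r$. If the current state comes within distance $j$ of an earlier state $x_s$ of the phase, apply $-v_s$ instead. This also ends the phase, because the next norm is at most $Lj+1<r_0$.

Until the phase ends, its states are at least $j$ apart and at least $j$ from the origin. The additive error is thus absorbed by the extra slope $1/j$. Consequently, the phase lasts at most $j$ rounds, and its states have norm at most $(L+1+j)^jr$. Every phase starts with $r\le Lr_0+1$, so states and inputs remain bounded. ∎

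By [15], the thresholds $\Lambda_k=\sup\{L:\text{the learner wins }G(L,k)\}$ are computable algebraic numbers. They are nondecreasing in $k$, and Theorem IV.2 shows that they converge to $L^\star$.

## V. EXACT RESULTS FOR THE SCALAR BENCHMARK

For $\mathcal V_1(L)$, a pessimistic value function is available in closed form. For $1\le L<L_{\rm XG}$, define
$$\theta=\arccos\frac{L+1/2}{2\sqrt L},\qquad R(L)=\max_{k\in\mathbb Z,\ 0\le k\le\pi/\theta}L^{(k-1)/2}\,\frac{\sin k\theta}{\sin\theta}.$$
For example, $R(1)=3/2$, $R(2)=45/8$ and $R(5/2)=42$.

**Theorem V.1.**

1. Without disturbance and starting from $x_1=1$, the minimax diameter of $\{0,x_1,x_2,\ldots\}$ over $\mathcal V_1(L)$ is exactly $R(L)$.
2. The margin satisfies $R(L)/2\le1/\mu\le200R(L)$.
3. As $L\uparrow L_{\rm XG}$, we have $1/\mu=\Theta(L^{\pi/(2\theta)})$ and
$$\ln\frac1\mu\sim\frac{\gamma}{\sqrt{L_{\rm XG}-L}},\qquad \gamma=\frac\pi2\big(\sqrt2L_{\rm XG}\big)^{1/2}\ln L_{\rm XG}\approx3.41 .$$

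*Proof:* Put $x_0=0$. Let $I_t$ be the convex hull of $x_0,\ldots,x_t$, let $a_t$ be its length, and let $s_t=\min_{i<t}|x_t-x_i|$. We use the function $W$ of Lemma A.1.

*Lower bounds.* Suppose that $x_1\ne0$ and that no further disturbance occurs. If $x_t$ is a new endpoint of $I_t$ with nearest earlier state $x_i$, both values $f(x_i)\pm Ls_t$ are consistent with the data. One of them places $x_{t+1}$ at a distance $e\ge Ls_t$ from the midpoint of $I_t$. The adversary chooses it as long as $Ls_t>a_t/2$. Then $x_{t+1}$ is again a new endpoint, and
$$W(a_{t+1},Ls_{t+1})=W\big(a_t/2+e,\,L(e-a_t/2)\big)=W(a_t,e)\ge W(a_t,Ls_t).$$
If this stops at time $t$, then $a_t=W(a_t,Ls_t)\ge|x_1|R(L)$. If it never stops, every increment of $a_t$ exceeds $a_1/(2L)$, so $a_t\to\infty$. This proves the lower bound in 1). The one in 2) follows because one of $w_0=\pm1$ gives $|x_1|\ge1$.

*Upper bounds.* Let $|w_t|\le c$ and $v_t=x_{t+1}-u_t$. In 1), use the known value $v_0=0$. In 2), apply $u_0=0$. For $t\ge1$, use the nearest-neighbor rule of [5],
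$$u_t=\operatorname{mid}(I_t)-v_{i(t)},\qquad i(t)\in\arg\min_{i<t}|x_t-x_i| .$$
It ensures $|x_{t+1}-\operatorname{mid}(I_t)|\le Ls_t+2c$.

Write $\tilde a_t=a_t-4c$, and let $\tau\ge1$ be the first time with $\tilde a_\tau\ge0$. If there is none, then $a_t<4c$ always. Otherwise, we claim that
$$W(\tilde a_t,Ls_t)\le B:=W(\tilde a_\tau,La_\tau)\qquad(t\ge\tau). \tag{5}$$
This holds at $\tau$ since $s_\tau\le a_\tau$. Assume it holds up to $t$.

If $x_{t+1}\notin I_t$, then $e:=\tilde a_{t+1}-\tilde a_t/2$ lies in $(\tilde a_t/2,Ls_t]$, and $s_{t+1}=e-\tilde a_t/2$. Hence $W(\tilde a_{t+1},Ls_{t+1})=W(\tilde a_t,e)\le B$.

If $x_{t+1}\in I_t$, it lies in an interval that was added to the hull at some time $i\le t$. That interval has length $s_i$ and visited endpoints, so $s_{t+1}\le s_i/2$. Apply Lemma A.1(3) to $(\tilde a_i,Ls_i)$ if $i\ge\tau$, and to $(\tilde a_\tau,La_\tau)$ otherwise. Since $\tilde a_{t+1}=\tilde a_t\le B$, this proves (5).

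In 1), we have $c=0$, $\tau=1$ and $B=W(1,L)=R(L)$, so $a_t\le R(L)$.

In 2), take $c=1$. Then $a_\tau\le2+4L+2<16$, and convexity gives
$$B\le\max\{W(0,La_\tau),W(a_\tau,La_\tau)\}\le48R(L).$$
Thus $|x_t|\le a_t\le52R(L)$ and $|u_t|\le(L+\frac12)a_t+1\le200R(L)$.

*Asymptotics.* Substituting $k=\pi/\theta-j$ turns the terms defining $R(L)$ into
$$L^{\pi/(2\theta)}\,L^{-(j+1)/2}\,\frac{\sin j\theta}{\sin\theta}.$$
The last ratio is at most $\pi j/2$, and $jL^{-j/2}$ is uniformly bounded for $L\ge2$. For small $\theta$, the admissible $j\in[1,2)$ makes the ratio at least $1$. Hence $R(L)=\Theta(L^{\pi/(2\theta)})$. Finally,
$$\sin^2\theta=\frac{(L_{\rm XG}-L)(L-\frac32+\sqrt2)}{4L}\sim\frac{L_{\rm XG}-L}{\sqrt2L_{\rm XG}},$$
which proves 3). ∎

This example also shows that Theorem III.1 needs closedness. The nearest-neighbor rule does not use $L$, so it stabilizes $\bigcup_{L<L_{\rm XG}}\mathcal V_1(L)$. This class satisfies the other hypotheses, yet it admits no safe policy.

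## VI. CONCLUSION

For compact classes of Lipschitz dynamics, learning to stabilize implies learning within a fixed state constraint, at an arbitrarily small loss in the disturbance level. For scale-free classes, stabilizability is equivalent to a finite certificate, which yields a finite-memory filter and rules out stabilization at the critical constant.

The certificates can be very large, and our results concern deterministic policies. We obtain neither a closed form for $L^\star$ when $d\ge2$ or $p\ge2$, nor a convergence rate for $\Lambda_k$. The margin is computable to any accuracy, but whether $L^\star$ itself is computable remains open.

## APPENDIX

Fix $1\le L<L_{\rm XG}$. For $a,\sigma\ge0$, define
$$\alpha_0=a,\qquad\alpha_1=a/2+\sigma,\qquad\alpha_{k+1}=(L+\tfrac12)\alpha_k-L\alpha_{k-1},$$
and set $W(a,\sigma)=\max_{0\le k\le\pi/\theta}\alpha_k$.

**Lemma A.1.**

1. $W$ is convex, positively homogeneous and nondecreasing in $\sigma$. It satisfies $W(a,\sigma)\ge\max\{a,\sigma\}$.
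2. If $\sigma\le a/2$, then $W(a,\sigma)=a$. Otherwise, $W(a,\sigma)=W(a/2+\sigma,L(\sigma-a/2))$. In particular, $W(1,L)=W(0,1)=R(L)$.
3. If $a'\ge a$, then $W(a',\sigma/2)\le\max\{a',W(a,\sigma)\}$.

*Proof:* The characteristic roots of the recurrence are $\sqrt Le^{\pm i\theta}$, with $0<\theta<\pi/2$. Each $\alpha_k$ is linear in $(a,\sigma)$. Its coefficient of $\sigma$ is $L^{(k-1)/2}\sin(k\theta)/\sin\theta$, which is nonnegative for $0\le k\le\pi/\theta$. Together with the terms $k=0,1$, this proves 1).

For 2), set $\delta_0=\sigma/L$ and $\delta_k=\alpha_k-\alpha_{k-1}$ for $k\ge1$. These numbers obey the same recurrence. Since $\delta_0\ge0$, we have
$$\delta_k=CL^{k/2}\sin(k\theta+\phi)$$
with $C\ge0$ and $\phi\in[0,\pi]$. Let $k^*\ge0$ be the first index with $\delta_{k^*+1}\le0$. The formula shows that $k^*\le\pi/\theta$ and that $\delta_k\le0$ for $k^*<k\le\pi/\theta$. Thus $W=\alpha_{k^*}$ is the first peak of the sequence.

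If $\sigma\le a/2$, this peak is $\alpha_0$. Otherwise it is also the first peak of $(\alpha_1,\alpha_2,\ldots)$, which is the sequence generated by $(a/2+\sigma,L(\sigma-a/2))$.

For 3), if $a'\ge\sigma$, then $W(a',\sigma/2)=a'$. If $a\le a'<\sigma$, convexity gives
$$W(a',\sigma/2)\le\max\{W(a,\sigma/2),\,W(\sigma,\sigma/2)\}=\max\{W(a,\sigma/2),\sigma\}\le W(a,\sigma).\quad∎$$

## REFERENCES

[1] Y. Li, S. Das, J. Shamma, and N. Li, "Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees," arXiv:2111.00411, 2021.

[2] B. Schiffer and L. Janson, "Foundations of safe online reinforcement learning in the linear quadratic regulator: Generalized baselines," arXiv:2410.21081, 2024.

[3] J. F. Fisac et al., "A general safety framework for learning-based control in uncertain robotic systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] S. Curi, A. Lederer, S. Hirche, and A. Krause, "Safe reinforcement learning via confidence-based filters," arXiv:2207.01337, 2022.

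[5] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, pp. 2203–2217, 2000.

[6] Y. Zhang and L. Guo, "A limit to the capability of feedback," *IEEE Trans. Autom. Control*, vol. 47, pp. 687–692, 2002.

[7] H.-B. Ma, "Further results on limitations to the capability of feedback," *Int. J. Control*, vol. 81, pp. 21–42, 2008.

[8] L. Guo, "Exploring the capability and limits of the feedback mechanism," in *Proc. Int. Congress of Mathematicians*, 2002, arXiv:math/0305011.

[9] S. Yao, "Universal stabilization with six records," arXiv:2611.33762, 2026.

[10] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028, 2026.

[11] D. P. Bertsekas and I. B. Rhodes, "Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

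[12] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," in *Proc. HSCC*, 2017.

[13] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[14] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[15] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed. University of California Press, 1951.
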